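# Fuzzy Linguistic Logic Programming without a Limit on Term Length: Undecidability with Two Rules and Suitable Finite-State Hedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le, Liu and Tran gave fuzzy linguistic logic programming a sound and complete procedural semantics. They allow any inverse mappings of hedges, but require that truth values contain at most $l$ hedges. This paper shows that the requirement cannot be removed in general. We work with the Gödel connectives over the free algebra of the hedges *Very*, *More*, *Probably* and *Little*, and construct inverse mappings which are order automorphisms computed by finite automata. For these mappings and programs with one atom, one fact and two rules: (i) correctness of answers is $\Pi^0_1$-complete, so no effective procedural semantics is both sound and complete; (ii) no algorithm separates the programs that derive at least *VeryVeryTrue* from those with a model at most *VeryLittleTrue*; and (iii) no computable choice of $l$ is large enough to make this separation, and for some programs the direction of rounding decides between the two outcomes at every $l$. In the other direction, for arbitrary finite-state inverse mappings on this algebra, correctness is decidable (iv) for ground disjunction-free programs with at most one rule per atom, and (v) for all programs, provided that the mappings change lengths by a bounded amount.

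## 1 Introduction

A hedge algebra (Nguyen and Wechler 1990; 1992) orders the infinitely many terms obtained by applying words such as *Very* and *Probably* to *True* and *False*. Each term is a finite string, and two terms can be compared in a single scan. One might therefore expect that a simple rule language could reason exactly with all of them.

Fuzzy linguistic logic programming (FLLP), due to Le, Liu and Tran (2009), uses such terms as truth values in the fuzzy logic programming of Vojtáš (2001). A hedge may also occur in a rule body. There it is interpreted by an *inverse mapping*, a notion originating with Dinh-Khac et al. (2006), which may be any mapping that meets three order conditions. Le et al. restrict terms to at most $l$ hedges. They then prove soundness, completeness and finite convergence to the least model for every choice of inverse mappings. Later work added further completeness results (Le and Tran 2014) and tabulation procedures (Le and Liu 2015).

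Over infinite truth domains, it has long been known that the iteration of a program need not stop (Kifer and Subrahmanian 1992). Sufficient conditions for termination are given by Damásio et al. (2007), and a query procedure for general computable truth functions by Straccia (2006). The failure of one procedure to stop does not exclude a better procedure. For instance, propositional programs over $[0,1]$ with the hedges $x^2$ and $\sqrt x$ can iterate forever, yet their correct answers are decidable in the theory of real closed fields. We know of no earlier undecidability result for FLLP, or for propositional programs whose truth functions are finite-state order automorphisms.

In this work we construct inverse mappings for which no better procedure exists once the limit $l$ is dropped. The mappings are fixed once and for all. They are increasing bijections, so they preserve all existing suprema and infima, and each is evaluated in one pass by a finite automaton. The hard programs have a single propositional atom, two rules, and no binary connectives in their bodies. We also prove that both the second rule and an unbounded change in the length of terms are necessary. Our mappings differ from the sample mappings in Example 3 of Le et al. Those send each limited truth domain into itself, so with the Gödel connectives they never leave a finite domain.

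Two earlier results on automata are closest to our method. Endrullis and Hendriks (2012) showed that words generated by periodically iterated morphisms can encode computations, so that their equality is undecidable. We borrow the idea of a self-generating word. Belk and Bleak (2017) proved undecidability results for the dynamics of invertible transducers. Neither construction is required to preserve a linear order, and this is the obstacle here, since a monotone map cannot freely overwrite or rearrange symbols. We overcome it by computing with insertions only, which retains the history of the computation as in Bennett (1973).

Section 2 explains the mechanism on a numerical example. Section 3 develops finite-state mappings on the truth domain, and Section 4 proves the main theorem. Section 5 applies it to limited algebras, databases and bottom-up evaluation. Section 6 gives the decidable cases, and Section 7 concludes.

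## 2 Motivation

The following example is only an illustration and is not used in the proofs. Let $0<\xi_0,\xi_1<1$. Suppose that a fact gives an atom a small truth value, and that two rules require its value $x$ to satisfy
$$x\ge \tfrac12(x+\xi_0),\qquad x\ge\min(1,\,2x-\xi_1).$$
The first rule draws $x$ towards $\xi_0$, and the second pushes it away from $\xi_1$. The models below $1$ are the values with $\xi_0\le x\le\xi_1$. There are three possibilities.

(i) If $\xi_1<\xi_0$, the first rule eventually carries $x$ past $\xi_1$, and the second then carries it to $1$.

(ii) If $\xi_0<\xi_1$, any value between them is a model.

(iii) If $\xi_0=\xi_1$ and this point is missing from the truth domain, there is no model below $1$, although no derivation passes the missing point.

The order of a free hedge algebra has many missing points, which can be described by infinite strings of hedges. We shall make $\xi_0$ and $\xi_1$ two such strings. They will record the same computation and differ only if it halts.

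## 3 Hedge algebras and finite-state mappings

### 3.1 The unlimited truth domain

We use the algebra of Example 1 in Le et al. (2009), with no limit on length. Its hedges are $V,M,P,L$ (*Very*, *More*, *Probably*, *Little*), and its primary terms are $c^-$ (*False*) and $c^+$ (*True*). All expressions $h_n\cdots h_1c^{\pm}$ are distinct terms. We write $H(x)$ for the set of terms obtained from $x$ by applying zero or more hedges. An inequality between sets means that it holds between all their elements.

The truth domain $\overline X$ is the chain
$$\mathbf 0<H(c^-)<W<H(c^+)<\mathbf 1,$$
where $\mathbf 0$, $W$ and $\mathbf 1$ are three additional values. For each term $x$, either
$$H(Lx)<H(Px)<x<H(Mx)<H(Vx)$$
or all these inequalities are reversed. They hold as displayed for $c^+$ and are reversed for $c^-$. The direction changes from $x$ to $hx$ exactly when $h=L$.

It is convenient to replace hedges by digits. Let $D=\{0,1,2,3\}^*$, with empty word $\varepsilon$. We order $D$ by comparing $x\sharp$ and $y\sharp$ lexicographically, where $\sharp$ is an end marker and
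$$0<1<\sharp<2<3.$$
This is the order of the numbers $\sum_{i\le n} x_i4^{-i}+\frac12 4^{-n}$ associated with the words $x_1\cdots x_n$. Hence $D$ is dense and has no endpoints.

Give $h_n\cdots h_1c$ the word whose $i$th digit is the rank, counted from $0$, of $h_i\cdots h_1c$ among the four terms $h\,h_{i-1}\cdots h_1c$. This identifies each of $H(c^-)$ and $H(c^+)$ with $D$. In particular, $Lc^+,Pc^+,c^+,Mc^+,Vc^+$ become $0,1,\varepsilon,2,3$. The translation in either direction needs only one bit of memory. It therefore makes no difference whether an automaton reads the digits or reads the hedges from the innermost outwards.

The *code* of a truth value consists of one of the symbols $\mathbf 0<c^-<W<c^+<\mathbf 1$, then its digits, if any, and then $\sharp$. The order of $\overline X$ is the lexicographic order of codes.

**Definition 1 (Inverse mappings; Le et al. 2009).** A family of mappings $h^-:\overline X\to\overline X$, one for each hedge, is a family of *inverse mappings* if each fixes $\mathbf 0$, $W$ and $\mathbf 1$, and for all $h,x,y$,
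$$h^-(hc^+)=c^+,\tag{1}$$
$$x\le y\ \Rightarrow\ h^-(x)\le h^-(y),\tag{2}$$
$$V^-(x)\le M^-(x)\le x\le P^-(x)\le L^-(x).\tag{3}$$
For a string of hedges $\sigma=h_m\cdots h_1$, we put $\sigma^-=h_m^-\circ\cdots\circ h_1^-$.

### 3.2 Finite-state isomorphisms

**Definition 2 (Finite-state mapping).** A mapping $f$ from a subset of $D$ into $D$ is *finite-state* if some deterministic finite automaton, writing a possibly empty word at each transition, turns $x\sharp$ into $f(x)\sharp$ for every $x$ in its domain. Finite-state mappings on $\overline X$ are defined in the same way, using codes. A *finite-state isomorphism* is an increasing bijection $f$ such that both $f$ and $f^{-1}$ are finite-state.

Finite-state mappings are closed under composition, by feeding the output of one automaton to the other.

A *cylinder* is a set $yD=\{yx:x\in D\}$. It is convex, and $x\mapsto yx$ is a finite-state isomorphism from $D$ onto it. Call a set *elementary* if the membership of $x$ depends only on a prefix of $x\sharp$ of bounded length. Cylinders and intervals with endpoints in $D$ are elementary, and so are their Boolean combinations.

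An automaton can store a bounded prefix before it starts to write. Consequently, finite-state isomorphisms $S_i\to T_i$ between elementary sets $S_1<\cdots<S_m$ and $T_1<\cdots<T_m$ can be *glued* into a finite-state isomorphism between the two unions.

A *segment* is a nonempty convex elementary set with neither a least nor a greatest element.

**Lemma 1 (Segment Lemma).** *There is a finite-state isomorphism between any two segments.*

*Proof.* We first construct one from $0D\cup1D$ onto $D$. Let $2^n$ denote the word consisting of $n$ digits $2$, and put $U_n=\{2^n\}\cup2^n0D\cup2^n1D$ and $Z_n=2^n3D$. We have the partitions
$$D:\quad U_0<U_1<\cdots<Z_2<Z_1<Z_0,$$
$$0D\cup1D:\quad 0U_0<0U_1<\cdots<0Z_1<0Z_0<1D.$$
Define $\phi(0x)=x$ for $x\in U_n$, $\phi(02^n3x)=2^{n+1}3x$, and $\phi(1x)=3x$. This maps the pieces of the second partition increasingly onto those of the first.

On $0D$, the mapping $\phi$ deletes the initial $0$, and inserts a $2$ before the first remaining digit other than $2$ if that digit is $3$. Thus $\phi$ is finite-state. So is its inverse, whose automaton holds back one digit $2$. Changing the first digit shows that $2D\cup3D$ is also finite-state isomorphic to $D$.

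Now let $S$ be any segment. For some $N$, it is a disjoint union of cylinders $yD$ with $|y|=N$ and single words of length less than $N$. List these pieces in increasing order. The first and last are cylinders, and by density no two single words are adjacent.

We show that $S$ is finite-state isomorphic to $D$ by induction on the number of cylinders. The case of one cylinder is clear. Otherwise, $S$ has the form $S'<S''$ or $S'<\{x\}<S''$, where $S'$ and $S''$ are segments with fewer cylinders. In the first case, glue isomorphisms $S'\to0D$ and $S''\to1D$, and then apply $\phi$. In the second, glue $S'\to0D\cup1D$, $x\mapsto\varepsilon$ and $S''\to2D\cup3D$. ∎

### 3.3 Insertion machines

**Definition 3 (Insertion machine).** An *insertion machine* over a finite alphabet $A$ is a deterministic finite automaton which copies its input and, after copying a letter $\alpha$ read in state $q$, also writes a word $\iota(q,\alpha)\in A^*$. If $q\cdot\alpha$ denotes the next state, the mapping computed from $q$ is given by
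$$\Theta_q(\varepsilon)=\varepsilon,\qquad\Theta_q(\alpha w)=\alpha\,\iota(q,\alpha)\,\Theta_{q\cdot\alpha}(w).$$
We write $\Theta$ for the mapping computed from the initial state.

Assign to the letters $\alpha\in A$ distinct words $[\alpha]\in D$ of a common length $m$, all ending in the digits $10$. Extend $[\,\cdot\,]$ to $A^*$ by concatenation.

**Lemma 2 (Extension Lemma).** *For every insertion machine $\Theta$, there is a finite-state automorphism $\widehat\Theta$ of $D$ such that $\widehat\Theta([w]D)=[\Theta(w)]D$ for all $w\in A^*$.*

*Proof.* Fix a state $q$. Consider the two families of cylinders
$$[\alpha]D\quad(\alpha\in A)\qquad\text{and}\qquad[\alpha\,\iota(q,\alpha)]D\quad(\alpha\in A).$$
They are arranged in the same order, since each cylinder of the second family is contained in the corresponding one of the first. Each family leaves $|A|+1$ convex elementary gaps, including the two outer ones.

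Every cylinder in either family has the form $y10D$, where the first $m-2$ digits of $y$ determine $\alpha$. Hence $yD$ meets no other cylinder of that family. The set $y0D$ lies immediately below $y10D$, and $y11D$ lies immediately above it. It follows that every gap is nonempty and has no endpoints. By Lemma 1, we can map each gap of the first family onto the corresponding gap of the second by a finite-state isomorphism.

Let $F_q$ agree with these isomorphisms on the gaps. Define it on the cylinders by
$$F_q([\alpha]x)=[\alpha\,\iota(q,\alpha)]\,F_{q\cdot\alpha}(x).$$
This defines all the $F_q$ simultaneously, by recursion on length. Exchanging the roles of the two families defines mappings $F'_q$ in the same way. Induction on length shows that $F_q$ and $F'_q$ are mutually inverse.

The mapping $F_q$ is increasing. Indeed, it preserves the order of the pieces and is increasing on each gap, and for two words in the same cylinder the claim follows by induction on length.

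To compute $F_q$, an automaton stores its input as long as the stored word is a proper prefix of some $[\alpha]$. If the stored word becomes $[\alpha]$, it writes $[\alpha\,\iota(q,\alpha)]$ and starts again with $q\cdot\alpha$. Otherwise the input lies in a gap, and it passes the stored word and the remaining input to the automaton for the glued gap isomorphisms. The same method computes $F'_q$.

Finally, $F_q([w]x)=[\Theta_q(w)]F_{q\cdot w}(x)$, and $F_{q\cdot w}$ is onto $D$. We take $\widehat\Theta=F_q$ for the initial state $q$. ∎

## 4 Programs over the unlimited truth domain

### 4.1 Language and semantics

We retain the language of Le et al. (2009) with the Gödel connectives. Their Łukasiewicz connectives are defined by positions in a finite chain, so they do not apply to $\overline X$.

A *program* is a finite function-free set of facts $(A.r)$ and rules $(A\leftarrow_G B.r)$, where $r\in\overline X\setminus\{\mathbf 0\}$. A body $B$ is built from atoms by $\wedge$, $\vee$ and hedges $h$, which are evaluated by $\min$, $\max$ and $h^-$. An interpretation $\mathcal I$ assigns a value in $\overline X$ to each ground atom. It is a *model* if $\mathcal I(A)\ge r$ for all ground instances of facts, and $\mathcal I(A)\ge\min(r,\mathcal I(B))$ for all ground instances of rules.

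All our queries are ground, so we omit substitutions. A value $t$ is a *correct answer* for $?A$ if every model has $\mathcal I(A)\ge t$. A *computed answer* is obtained by starting from $A$, repeatedly replacing an atom, and evaluating the expression when no atom remains. An atom may be replaced by $\min(r,B)$ for one of its rules, by the value of one of its facts, or by $\mathbf 0$. By monotonicity, computed answers are correct.

Our hard programs have the form
$$(p.d),\qquad(p\leftarrow_G\sigma_0\,p.\mathbf 1),\qquad(p\leftarrow_G\sigma_1\,p.\mathbf 1),\tag{4}$$
where $\sigma_0$ and $\sigma_1$ are strings of hedges. A model of (4) is a value $x\ge d$ with $\sigma_0^-(x)\le x$ and $\sigma_1^-(x)\le x$. The computed answers are $\mathbf 0$ and the values obtained from $d$ by applying $\sigma_0^-$ and $\sigma_1^-$ finitely often.

### 4.2 Computing by insertion

A *queue machine* has a finite control and a queue over a finite alphabet $\Gamma$, which initially holds the input. In each step it removes the first letter of the queue. Depending on this letter and its state, it changes state and appends a word to the queue. It halts on entering an accepting or a rejecting state. If the queue becomes empty in any other state, it neither accepts nor rejects.

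Queue machines, also called Post machines, simulate Turing machines (see Manna 1974, Chapter 1). We fix a universal one, $\mathcal Q$. Thus, from a Turing machine $N$ we can compute $u\in\Gamma^+$ such that $\mathcal Q$ accepts (rejects) $u$ iff $N$ accepts (rejects) the empty tape. In particular, the accepted inputs and the rejected inputs each form a $\Sigma^0_1$-complete set, and no decidable set separates them.

Let $A=\Gamma\cup\{\triangleright,\bullet,\circ,\mathsf{lo},\mathsf{hi}\}$, with five new letters, and choose the coding so that $[\mathsf{lo}]D<[\mathsf{hi}]D$. An occurrence of a letter of $\Gamma$ is *live* if it immediately follows $\bullet$. Let $\pi(w)$ be the sequence of live letters of $w$. For $z=\beta_1\cdots\beta_n\in\Gamma^*$, put $\widetilde z=\bullet\beta_1\cdots\bullet\beta_n$.

We define two insertion machines $\Theta^0$ and $\Theta^1$. Each remembers whether the previous input letter was $\bullet$, and runs the control of $\mathcal Q$ on the live letters of its input until that control halts. They make the following insertions and no others.

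(a) After each $\bullet$, both insert $\circ$.

(b) After a live letter on which the control appends $z$ and does not halt, both insert $\widetilde z$.

(c) After a live letter on which the control accepts, $\Theta^0$ inserts $\mathsf{hi}$ and $\Theta^1$ inserts $\mathsf{lo}$. After one on which it rejects, $\Theta^0$ inserts $\mathsf{lo}$ and $\Theta^1$ inserts $\mathsf{hi}$.

For $\beta\in\Gamma$, let $K_\beta$ be the insertion machine that inserts $\bullet\beta$ after the first letter of its input and nothing else. For $u=\beta_1\cdots\beta_n\in\Gamma^+$, the composition $K_u=K_{\beta_1}\cdots K_{\beta_n}$ inserts $\widetilde u$ after the first letter. Put
$$w_{i,k}=(K_u\Theta^i)^k(\triangleright)\qquad(i\in\{0,1\},\ k\ge0).$$

**Lemma 3 (Simulation Lemma).** *The word $w_{i,1}$ begins with $\triangleright\bullet$, and $w_{i,k}$ is a proper prefix of $w_{i,k+1}$. Moreover:*

*(i) if $\mathcal Q$ accepts $u$, then $[w_{1,k}]D<[w_{0,k}]D$ for some $k\ge1$;*

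*(ii) if $\mathcal Q$ rejects $u$, then $[w_{0,k}]D<[w_{1,k}]D$ for some $k\ge1$;*

*(iii) otherwise, $w_{0,k}=w_{1,k}$ for all $k$.*

*Proof.* We have $w_{i,1}=\triangleright\widetilde u$, and insertion machines preserve the relation of being a proper prefix. This gives the first sentence.

Call $v\in\Gamma^*$ *decisive* if the control of $\mathcal Q$, started in its initial state and fed the letters of $v$, reaches a halting state. If $v$ is not decisive, let $\Phi(v)$ be the concatenation of the words it appends while reading $v$.

Suppose that $w$ begins with $\triangleright$ and $\pi(w)$ is not decisive. Then $\Theta^0(w)=\Theta^1(w)$. In this word no copied letter is live, because of (a) and because no inserted word ends in $\bullet$. Every inserted letter of $\Gamma$ is live. Therefore
$$\pi(K_u\Theta^i(w))=u\,\Phi(\pi(w)).$$
Put $v_0=\varepsilon$, and put $v_{k+1}=u\,\Phi(v_k)$ as long as $v_k$ is not decisive. Whenever $v_k$ is defined, we obtain $w_{0,k}=w_{1,k}$ and $\pi(w_{i,k})=v_k$.

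We next compare these words with the run of $\mathcal Q$ on $u$. Suppose that the run removes the word $v_k$ in its first $|v_k|$ steps without halting, as it trivially does for $k=0$. Then $v_{k+1}$ lists all the letters that have entered the queue up to that moment. The run therefore goes on to remove the remaining letters of $v_{k+1}$. If $v_{k+1}$ is decisive, the run halts with the corresponding verdict. If not, the supposition holds for $k+1$.

If no $v_k$ is decisive, either their lengths are unbounded and the run is infinite, or $v_{k+1}=v_k$ for some $k$ and the queue becomes empty. Hence $\mathcal Q$ accepts or rejects $u$ exactly when some $v_k$ is decisive. This proves (iii).

If $v_k$ is decisive, then $w_{0,k+1}$ and $w_{1,k+1}$ have equal length and differ only in the letter inserted by (c). This gives (i) and (ii). ∎

### 4.3 Two automorphisms

For $u=\beta_1\cdots\beta_n$, use Lemma 2 to define
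$$f_i=\widehat K_{\beta_1}\cdots\widehat K_{\beta_n}\widehat{\Theta^i}\qquad(i=0,1).\tag{5}$$
Write $[\triangleright\bullet]=y10$, and put $a=y0$, $b_0=y$ and $b_1=y2$. These three words do not depend on $u$. They lie in the cylinder $C=[\triangleright]D$ and satisfy
$$a<[\triangleright\bullet]D<b_0<b_1.$$
Call $x\in D$ *reachable* if it is obtained from $a$ by finitely many applications of $f_0$ and $f_1^{-1}$. Call it *stable* if $x\ge a$, $f_0(x)\le x$ and $f_1^{-1}(x)\le x$.

**Lemma 4.** *(i) If $\mathcal Q$ accepts $u$, some reachable word exceeds $b_1$.*

*(ii) If $\mathcal Q$ rejects $u$, some stable word is less than $b_0$.*

*(iii) Otherwise, all reachable words are less than $b_0$, and all stable words exceed $b_1$.*

*Proof.* Put $C_{i,k}=f_i^k(C)$. By Lemma 2, $C_{i,k}=[w_{i,k}]D$. By Lemma 3, these cylinders decrease with $k$, and $C_{i,1}\subseteq[\triangleright\bullet]D$. Their intersection is empty, since their defining words grow without bound. As they are convex, $D$ is the disjoint union of
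$$D_i^-=\{x:x<C_{i,k}\text{ for some }k\},\qquad D_i^+=\{x:x>C_{i,k}\text{ for some }k\}.$$
Since $x<C_{i,k}$ iff $f_i(x)<C_{i,k+1}$, both sets are invariant under $f_i$ and $f_i^{-1}$. Also, $D_i^-<D_i^+$, $a\in D_i^-$ and $b_0\in D_i^+$.

Each $x\in C$ lies in $C_{i,k}\setminus C_{i,k+1}$ for some $k$, and then $f_i(x)\in C_{i,k+1}$. Consequently,
$$f_i(x)>x\ \text{ for }x\in C\cap D_i^-,\qquad f_i(x)<x\ \text{ for }x\in C\cap D_i^+.\tag{6}$$

(i) Choose $k$ with $C_{1,k}<C_{0,k}$. Then $f_1^k(b_1)<f_0^k(a)$, so the reachable word $f_1^{-k}f_0^k(a)$ exceeds $b_1$.

(ii) Choose $k\ge1$ with $C_{0,k}<C_{1,k}$, and let $x=f_1^k(a)$. Since $x\in C_{1,k}$, we have $a<x<b_0$ and $x\in D_0^+$. By invariance, $x\in D_1^-$. Now (6) gives $f_0(x)<x$ and $f_1(x)>x$. The latter means $f_1^{-1}(x)<x$, so $x$ is stable.

(iii) Here $D_0^-=D_1^-$. This set contains $a$ and is invariant under $f_0$ and $f_1^{-1}$, so it contains every reachable word. All its elements are less than $b_0$.

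A word $x$ with $a\le x\le b_1$ lies in $C$. By (6), either $f_0(x)>x$, or $f_1(x)<x$ and hence $f_1^{-1}(x)>x$. Thus $x$ is not stable. ∎

### 4.4 Undecidability and incompleteness

It remains to express the mappings (5) by four hedges that obey Definition 1, and to widen the interval between $b_0$ and $b_1$. We store finitely many mappings in the successive intervals of a shift. This is a standard device for embedding groups in two-generator groups (compare Neumann and Neumann 1959).

**Theorem 1.** *There are inverse mappings $V^-,M^-,P^-,L^-$, all finite-state automorphisms of $\overline X$, with the following property. Given $s<t$ in $H(c^+)$ and $u\in\Gamma^+$, one can compute a program $\mathcal P_u$ of the form (4), in which $d\le s$ does not depend on $u$, such that:*

*(i) if $\mathcal Q$ accepts $u$, then $?p$ has a computed answer at least $t$;*

*(ii) if $\mathcal Q$ rejects $u$, then $\mathcal P_u$ has a model at most $s$;*

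*(iii) otherwise, every computed answer is at most $s$, but $t$ is a correct answer.*

*Proof.* First, we construct a shift of $D$. Let $(e_j)_{j\in\mathbb Z}$ be the sequence
$$\cdots<000<00<0<1<\varepsilon<2<3<33<333<\cdots,$$
indexed so that $e_0=\varepsilon$. It is unbounded in both directions. The words $e_{-2},\dots,e_2$ represent $Lc^+,Pc^+,c^+,Mc^+,Vc^+$.

For $x\le e_{-3}$, let $\tau(x)$ be $x$ without its initial $0$. For $x\ge e_2$, let $\tau(x)=3x$. For $-3\le j\le1$, let $\tau$ send $e_j$ to $e_{j+1}$, and $(e_j,e_{j+1})$ onto $(e_{j+1},e_{j+2})$ by Lemma 1. Gluing gives a finite-state automorphism $\tau$ of $D$ with $\tau(e_j)=e_{j+1}$ for all $j$.

Second, we construct an automorphism $g$ that stores the machines. Let $F_1,\dots,F_m$ list $\widehat{\Theta^0}$, $\widehat{\Theta^1}$ and the $\widehat K_\beta$ for $\beta\in\Gamma$. Fix a finite-state isomorphism $\psi:D\to(e_0,e_1)$. Define $g$ as follows.

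- On $(e_{-j},e_{1-j})$, for $1\le j\le m$, it equals $\tau^{-j}\psi F_j\psi^{-1}\tau^j$.
- On all other words $x\le e_0$, it is the identity.
- It sends $\psi(b_0)$ to $e_1$ and $\psi(b_1)$ to $e_2$. It sends the three remaining open subintervals of $(e_0,e_1)$ onto $(e_0,e_1)$, $(e_1,e_2)$ and $(e_2,e_3)$, by Lemma 1.
- On the words $x\ge e_1$, it equals $\tau^2$.

Again by gluing, $g$ is a finite-state automorphism. It fixes $e_j$ for $j\le0$, and sends $e_j$ to $e_{j+2}$ for $j\ge1$.

Third, we define the inverse mappings. Put $\lambda=\tau^2g$. On each of the two copies $H(c^-)$ and $H(c^+)$ of $D$, let
$$P^-=\tau,\qquad M^-=\tau^{-1},\qquad L^-=\lambda,\qquad V^-=\lambda^{-1},$$
and let all four fix $\mathbf 0$, $W$ and $\mathbf 1$.

Condition (2) is clear. Condition (1) follows from $\tau(e_{-1})=e_0$, $\tau(e_0)=e_1$, $\lambda(e_{-2})=e_0$ and $\lambda(e_0)=e_2$. If $e_j\le x<e_{j+1}$, then
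$$x<\tau(x)<e_{j+2}\le\lambda(x).$$
Passing to inverses gives $\lambda^{-1}(x)<\tau^{-1}(x)<x$ for all $x\in D$, so (3) holds. These mappings do not depend on $s$, $t$ or $u$. Every product of $\tau^{\pm1}$ and $g^{\pm1}$ can be rewritten effectively as $\sigma^-$ for a string of hedges $\sigma$, since $g=\tau^{-2}\lambda$.

Fourth, we widen the interval. The mapping $\eta=\tau^{-1}g$ sends $\psi(b_0)$ to $e_0$ and $\psi(b_1)$ to $e_1$. It sends $e_j$ to $e_{j-1}$ for $j\le0$, and to $e_{j+1}$ for $j\ge1$. Choose $n\ge 0$ with $e_{-n}\le s$ and $t\le e_{n+1}$, and put $\chi=\eta^{n+1}\psi$. Then $\chi$ is an order isomorphism from $D$ onto a convex subset of $H(c^+)$, and
$$\chi(b_0)\le s<t\le\chi(b_1).$$

Finally, we write down the program. The definition of $g$ gives $\tau^jg\tau^{-j}\psi=\psi F_j$ for $1\le j\le m$. Hence the mappings
$$g_j=\eta^{n+1}\tau^jg\tau^{-j}\eta^{-n-1}$$
satisfy $g_j\chi=\chi F_j$ and $g_j^{-1}\chi=\chi F_j^{-1}$. Substituting them in (5), we compute strings of hedges $\sigma_0$ and $\sigma_1$ with
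$$\sigma_0^-\chi=\chi f_0,\qquad\sigma_1^-\chi=\chi f_1^{-1}.$$
Let $\mathcal P_u$ be the program (4) with these strings and $d=\chi(a)$.

Its nonzero computed answers are exactly the images under $\chi$ of the reachable words. A value $\chi(x)$ is a model iff $x$ is stable. Any model less than $t$ lies between $\chi(a)$ and $\chi(b_1)$, so by convexity it is $\chi(x)$ for a stable word $x<b_1$. The three assertions now follow from Lemma 4. ∎

Until the end of Section 5, we fix these inverse mappings and any two values $s<t$ in $H(c^+)$. One possible choice is $s=$ *VeryLittleTrue* and $t=$ *VeryVeryTrue*.

By an *effective procedural semantics* we mean any algorithm which, given a program and a query, enumerates truth values. It is *sound* if it enumerates only correct answers. It is *complete* if, for every correct answer, it enumerates a value at least as large.

**Corollary 1.** *For the inverse mappings of Theorem 1 and programs of the form (4):*

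*(i) deciding whether $t$ is a correct answer is $\Pi^0_1$-complete;*

*(ii) no sound effective procedural semantics produces a value greater than $s$ whenever $t$ is correct; in particular, none is complete;*

*(iii) no decidable set contains all programs with a computed answer at least $t$ and excludes all programs with a model at most $s$.*

*Proof.* Models less than $t$ can be searched for effectively, so correctness is in $\Pi^0_1$. By Theorem 1, $t$ is correct for $\mathcal P_u$ iff $\mathcal Q$ does not reject $u$. This proves (i).

A semantics as in (ii) would produce a value greater than $s$ for $\mathcal P_u$ exactly when $u$ is not rejected. A $\Pi^0_1$-complete set would then be recursively enumerable.

A set as in (iii) would separate the accepted inputs from the rejected ones. ∎

Parts (i) and (ii) depend on truth values being finite terms. Part (iii) survives in any larger chain with the same endpoints to which the inverse mappings extend monotonically, such as the Dedekind completion. The reason is that the computation in Theorem 1(i) and the model in Theorem 1(ii) remain valid there. Thus adding the missing limits does not make it possible to compute approximations to the least model with prescribed accuracy.

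## 5 Applications

### 5.1 The choice of the limit

Let $\overline X_l$, for $l\ge1$, consist of $\mathbf 0$, $W$, $\mathbf 1$ and the terms with at most $l$ hedges. It is the truth domain of an $l$-limited hedge algebra. One could hope to treat $\overline X_l$ as an approximation to $\overline X$ and to choose $l$ by inspecting the program.

**Definition 4 (Truncation scheme).** A *truncation scheme* is a family of inverse mappings $h_l^-$ on the domains $\overline X_l$, computable uniformly in $l$, such that $h_l^-(x)=h^-(x)$ whenever both $x$ and $h^-(x)$ lie in $\overline X_l$.

Two examples are obtained by rounding $h^-(x)$ down, or up, to the nearest element of $\overline X_l$. Both roundings are monotone and fix $\overline X_l$, so they preserve (1)–(3).

Given a scheme, let $\mu_l(u)$ be the least model of $\mathcal P_u$ over $\overline X_l$. It is defined and computable for all $l\ge l_0$, where $l_0$ is the least limit with $d\in\overline X_{l_0}$.

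**Theorem 2.** *For the inverse mappings and programs of Theorem 1, the following hold.*

*(i) Under any truncation scheme, for all sufficiently large $l$, we have $\mu_l(u)\ge t$ if $u$ is accepted and $\mu_l(u)\le s$ if $u$ is rejected. No total computable function of $u$ bounds how large $l$ must be.*

*(ii) If $u$ is neither accepted nor rejected, then for every $l\ge l_0$, rounding down gives $\mu_l(u)\le s$ and rounding up gives $\mu_l(u)\ge t$.*

*Proof.* (i) The computation in Theorem 1(i) involves finitely many truth values, including those obtained after each single hedge. The same is true of the verification of the model in Theorem 1(ii). Once $\overline X_l$ contains these values, the computation or the model is valid over $\overline X_l$. If a sufficient $l$ could be computed from $u$, then computing $\mu_l(u)$ would separate the accepted inputs from the rejected ones.

(ii) Under rounding down, monotonicity gives $\sigma_l^-(x)\le\sigma^-(x)$ for every string $\sigma$ and every $x\in\overline X_l$. Hence every computed answer over $\overline X_l$ is at most the corresponding one over $\overline X$, which is at most $s$. Over the finite chain, the greatest computed answer is a model, so $\mu_l(u)\le s$.

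Under rounding up, we have $\sigma_l^-(x)\ge\sigma^-(x)$. Every model over $\overline X_l$ is then a model over $\overline X$, and so it is at least $t$. ∎

### 5.2 Fuzzy linguistic databases

Le et al. (2009, Section 5.1) propose a fuzzy linguistic Datalog, in which safe rules are evaluated over a database of graded facts. In this setting, the rules can be fixed as well as the hedges.

**Corollary 2.** *Over $\overline X$ with the inverse mappings of Theorem 1, there are five fixed safe rules and a fixed ground query for which deciding whether $t$ is correct, given a database, is $\Pi^0_1$-complete.*

*Proof.* Take the rule $(p(X)\leftarrow_G start(X).\mathbf 1)$ and, for each of the four hedges $h$, the rule
$$(p(Y)\leftarrow_G\wedge(edge_h(X,Y),\,h\,p(X)).\mathbf 1).$$
The query is $?p(o)$. The database for $u$ contains $(start(o).d)$ and two directed cycles which meet only at $o$. Their edges have truth value $\mathbf 1$, and their labels spell $\sigma_0$ and $\sigma_1$ from the innermost hedge outwards.

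In any model, following the cycles shows that the value of $p(o)$ is a model of $\mathcal P_u$. Conversely, a model $x$ of $\mathcal P_u$ extends to a model of the rules and the database. Give $p(o)$ the value $x$, give $p$ the successive images of $x$ at the other vertices, and give the $start$ and $edge$ atoms their stored values, or $\mathbf 0$ if they are absent.

Hardness follows as in Corollary 1. Membership in $\Pi^0_1$ holds because the Herbrand base is finite. ∎

### 5.3 Bottom-up threshold computation

To ask only whether the threshold $t$ is attained, it is natural to give the rules the truth value $t$ and iterate the immediate consequences operator from the bottom interpretation.

**Corollary 3.** *Over $\overline X$ with the inverse mappings of Theorem 1, it is undecidable whether this iteration reaches a fixpoint in finitely many steps, even for programs with one atom, one fact and two rules.*

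*Proof.* For $\mathcal P_u$ with both rules graded $t$, the iteration is
$$x_0=\mathbf 0,\qquad x_{k+1}=\min\bigl(t,\ \max(d,\sigma_0^-(x_k),\sigma_1^-(x_k))\bigr).$$
This sequence is nondecreasing. As long as it is below $t$, its term $x_k$ is the greatest computed answer of $\mathcal P_u$ that uses program rules fewer than $k$ times (or $\mathbf 0$, for $k=0$).

If $u$ is accepted, the sequence therefore reaches $t$ and stays there. If $u$ is neither accepted nor rejected, it remains at most $s$. A fixpoint would then be a model of $\mathcal P_u$ less than $t$, contrary to Theorem 1(iii). Applying this to Turing machines that never reject gives a reduction from the halting problem. ∎

## 6 Decidable cases

In this section, the inverse mappings on $\overline X$ are arbitrary finite-state ones. They need not be bijective.

### 6.1 One rule for each atom

The next lemma uses the familiar method of tracking the delay between the input and the output of a transducer. For a single inequality, only the length of the delay has to be stored.

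**Lemma 5.** *Given a finite-state mapping $f$ on $\overline X$ and a regular set $R$ of codes, it is decidable whether $f(x)\le x$ for some $x\in R$.*

*Proof.* For words $y$ and $z$, write $y\prec z$ if they differ at some position that both possess, and $y$ has the smaller symbol at the first such position. No code is a proper prefix of another. Thus $f(x)\le x$ iff $f(x)=x$ or $f(x)\prec x$.

Take the product of the automaton for $f$ with a deterministic automaton for $R$, and remove all states that lie on no successful run. If nothing remains, the answer is no. For a remaining state $q$, let $\mathrm{In}(q)$ and $\mathrm{Out}(q)$ be the sets of inputs and outputs along paths from $q$ to a final state. These sets are nonempty and effectively regular. At a final state, both equal $\{\varepsilon\}$.

We classify each run from the initial state to a state $q$, with input $v$ and output $w$, as follows.

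(a) If $w\prec v$, or if $q$ is final and $w=v$, the run is *won*. If $v\prec w$, it is *lost*.

(b) Otherwise, suppose that $w=vz$. The run is *won* if $z\prec y$ for some $y\in\mathrm{In}(q)$. Failing that, it is *open* if $z$ is a prefix of a word in $\mathrm{In}(q)$, and *lost* if not.

(c) In the remaining case, $v=wz$ with $z\ne\varepsilon$. The run is *won* if $y\prec z$ for some $y\in\mathrm{Out}(q)$. Failing that, it is *open* if $z$ is a prefix of a word in $\mathrm{Out}(q)$, and *lost* if not.

A won run extends to a successful run whose output is at most its input, and a lost run does not. No successful run is open. Hence the answer is yes iff there is a won run all of whose proper prefixes are open.

Fix $q$ and one of the cases (b) and (c). The words $z$ classified as open form an effectively regular set. This set contains at most one word of each length. Indeed, suppose that it contains $z\prec z'$. In case (b), an extension of $z'$ in $\mathrm{In}(q)$ would make $z$ won. In case (c), an extension of $z$ in $\mathrm{Out}(q)$ would make $z'$ won.

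Thus the state $q$ and the integer $n=|w|-|v|$ determine the word $z$ of an open run. A fixed transition adds a constant to $n$. Except for finitely many short words $z$, it compares a fixed word with the beginning of $z$, removes that beginning if they match, and appends another fixed word. The words $z$ for which the result is open, or won, therefore form effectively regular sets. The corresponding sets of lengths are effectively ultimately periodic.

It follows that the open runs can be simulated by a one-counter automaton. Its counter holds $|n|$, and its control holds $q$, the sign of $n$, and the residue of $|n|$ modulo a common period. The finitely many exceptional small values are detected by zero tests. It accepts when the run becomes won. Emptiness is decidable for such automata, since they are pushdown automata. ∎

**Theorem 3.** *For finite-state inverse mappings on $\overline X$, correctness of answers is decidable for ground programs with the Gödel connectives in which $\vee$ does not occur and no atom is the head of two rules.*

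*Proof.* We decide whether there is a model with $\mathcal I(A_0)<t$. Monotone mappings on a chain commute with $\min$. Hence every body is equivalent to a conjunction of formulae $\sigma A'$, where $A'$ is an atom and $\sigma$ is a possibly empty string of hedges. A rule $(A\leftarrow_G B.r)$ holds iff either $\mathcal I(A)\ge r$, or $\mathcal I(A)\ge\sigma^-(\mathcal I(A'))$ for one of these conjuncts.

Try all the finitely many ways of choosing one alternative for each rule. After including the facts, each atom $A$ has a single constraint. It has one of the forms
$$\mathcal I(A)\ge d_A\qquad\text{or}\qquad\mathcal I(A)\ge\gamma_A(\mathcal I(A')),$$
where $d_A$ is a constant and $\gamma_A(x)=\max(d_A,\sigma^-(x))$. The mapping $\gamma_A$ is monotone and finite-state. In the second case, call $A'$ the successor of $A$.

Follow successors from $A_0$, obtaining $A_0,A_1,\dots$, and write $\gamma_i$ for $\gamma_{A_i}$. Atoms off this path can be given the value $\mathbf 1$. If the path ends at $A_m$, the least possible value of $A_0$ is $\gamma_0\cdots\gamma_{m-1}(d_{A_m})$, which we compare with $t$.

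Otherwise, let $A_m=A_j$, with $j<m$, be the first repetition. The required solution exists iff some $x\in\overline X$ satisfies
$$\gamma_j\cdots\gamma_{m-1}(x)\le x\qquad\text{and}\qquad\gamma_0\cdots\gamma_{j-1}(x)<t.$$
For necessity, take $x=\mathcal I(A_j)$ and use monotonicity. For sufficiency, give $A_j$ the value $x$ and satisfy the other constraints on the path with equality.

The second condition defines an effectively regular set, being the preimage of a regular set under a finite-state mapping. Lemma 5 therefore decides whether such an $x$ exists. ∎

Disjunction must be excluded, since it merges the two rules of (4) into one. The restriction to ground programs must also be kept in some form, since Corollary 2 lets the database choose among ground instances of rules.

### 6.2 Bounded change of length

**Theorem 4.** *Suppose that the inverse mappings on $\overline X$ are finite-state and change the length of every code by at most a constant. Then correctness of answers to ground queries is decidable for all programs with the Gödel connectives.*

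*Proof.* We use two known results. First, a rational relation whose pairs have bounded length difference is recognised by a finite automaton that reads both words synchronously, with the shorter one padded (Frougny and Sakarovitch 1993). Second, a structure with a regular domain and relations recognised in this way has a decidable first-order theory, uniformly in the automata (Khoussainov and Nerode 1995).

The first result applies to the graphs of the inverse mappings. The lexicographic order and each individual truth value are also synchronously recognisable. Since the Herbrand base is finite, the existence of a model with $\mathcal I(A)<t$ is a first-order sentence in the resulting structure, with one quantified variable for each ground atom. The second result decides it. ∎

## 7 Conclusions and future work

The completeness theorem of Le, Liu and Tran holds for all inverse mappings on a limited hedge algebra. We have shown that it has no counterpart of the same generality on the unlimited algebra, whatever effective procedure is used. Four fixed finite-state automorphisms, one atom and two rules already prevent it. For the same mappings, a sufficient limit on term length cannot be computed from the program. On the other hand, finite-state hedges give decidable reasoning for ground disjunction-free programs with one rule per atom, and for all programs if they change lengths by a bounded amount.

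Our hedges contain a universal queue machine, and we have not tried to minimise their number of states. It remains open how small they can be made, and whether Theorem 1 holds for algebras with only two or three hedges. The exact complexity of the problem in Theorem 3 is also open.
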